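# The limit of self-averaging for covariances in near-critical random linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of pairwise covariances is used to infer how close a network of $N$ neurons is to instability. The formula behind this inference is a mean-field result for a fixed spectral radius $\lambda<1$, yet it is applied where $1-\lambda^2$ is of order $N^{-1/2}$. Here we determine when it holds and what replaces it otherwise. We consider linear networks with uniform noise, i.i.d. weights with all moments finite, subcritical mean feedback, and $\lambda$ bounded away from zero. The predicted width of the cross-covariances is asymptotically correct if and only if $\sqrt N(1-\lambda^2)\to\infty$. If this quantity has a finite limit, the covariances of any fixed group of neurons follow an explicit universal law, and the histogram over the whole network stays random and non-Gaussian. These limits are not conditioned on stability. For centered Gaussian weights we also find the law at finite $N$, and show that networks that are stable with non-vanishing probability lie on the mean-field side of the threshold.

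---

Recurrent networks amplify their inputs most strongly just before they lose linear stability, the point at which nonlinear random networks turn chaotic [2]. Recordings cover too few neurons to locate this point from the connectivity. They do give access to covariances, which linear response theory relates to the effective connectivity $W$ [3]. For independent noise of unit strength, the time-integrated covariances are

$$c=(1-W)^{-1}(1-W^{\mathsf T})^{-1}.\tag{1}$$

Let $\bar c=\operatorname{tr}c/N$ be the mean variance, $\delta c$ the empirical standard deviation of the entries $c_{ij}$ with $i\ne j$, and $\Delta=\delta c/\bar c$ the normalized width. For random weights of variance $\lambda^2/N$, Dahmen, Grün, Diesmann and Helias [1] used a saddle-point approximation to obtain $\bar c\approx(1-\lambda^2)^{-1}$ and

$$\Delta\approx\Delta_{\rm mf}=\sqrt{\frac1N\Big(\frac1{(1-\lambda^2)^2}-1\Big)}.\tag{2}$$

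Solving for $\lambda$ gave them the estimate

$$1-\hat\lambda^2=(1+N\Delta^2)^{-1/2}.\tag{3}$$

Their derivation keeps $\lambda$ fixed as $N$ grows and assumes that $\Delta$ is self-averaging. In motor cortex they measured $\Delta=0.15$, for which Eq. (3) returns $1-\hat\lambda^2\approx6.7/\sqrt N$. The inferred distance to instability thus shrinks with $N$, and a large network size alone cannot justify the approximation.

Later work extended the theory to the full covariance spectrum [4], to heterogeneous populations [5] and to nonlinear networks [6], again with $N\to\infty$ taken first. Rigorous joint limits reach distances $N^{-1/2+\epsilon}$ from instability. This is the range of the spectral radius bound of Alt, Erdős and Krüger [7] and of Feng's recent theorem on the spectrum of equal-time covariances [8].

At distance $N^{-1/2}$, the closest result is that of Bousseyroux, Bouchaud and Potters [9]. They found the exact law of one diagonal resolvent entry of a complex Gaussian matrix, through a variable that is the complex analogue of a single variance $c_{11}$. Fyodorov obtained related laws for eigenvector overlaps [10]. Cipolloni, Erdős and Schröder bounded the smallest singular value on this scale and proved universality of the eigenvalues [11, 12]. These works do not determine the joint law of several covariances or the behavior of $\Delta$ at the threshold.

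We settle both questions for the connectivity

$$W_{ij}=\mu+\sigma\chi_{ij},\qquad\sigma=\lambda/\sqrt N.\tag{4}$$

**Standing assumptions.** The $\chi_{ij}$ are independent copies of a fixed real variable with mean zero, variance one and all moments finite. The parameters $\lambda$ and $\mu$ may depend on $N$, subject to $\lambda\ge\lambda_0>0$ and $N\mu\le m_0<1$ for constants $\lambda_0,m_0$.

Inhibition may therefore be arbitrarily strong, and the inhibitory networks of [1] with independent Bernoulli connections are included. If $1-W$ is singular we set $c=1$; this event has vanishing probability in all limits below. The control parameter is

$$\tau_N=\sqrt N\,(1-\lambda^2).$$

**Theorem 1 (range of the mean-field formula).** *Let $\lambda<1$. Then $\Delta/\Delta_{\rm mf}\to1$ in probability if and only if $\tau_N\to\infty$. In that case also $(1-\lambda^2)\bar c\to1$ and $(1-\hat\lambda^2)/(1-\lambda^2)\to1$ in probability.*

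The divergence of $\tau_N$ may be arbitrarily slow. When $\tau_N$ stays bounded, a different law takes over. Write $c_{[k]}$ for the covariance matrix of the first $k$ neurons. For $s\in(0,\infty)^{k/2}$ let $\mathcal V(s)=\prod_{i<j}(s_i-s_j)^4$.

**Theorem 2 (critical window).** *Let $\tau_N\to\tau\in\mathbb R$. The following limits depend only on $\tau$.*

*(a) For every even $k$, $c_{[k]}/\sqrt N$ converges in law to $H^{-1}$, where the positive definite $k\times k$ matrix $H$ has density proportional to*

$$\frac{e^{\frac\tau2\operatorname{tr}H-\frac14\operatorname{tr}H^2}}{\sqrt{\det H}}\int_{(0,\infty)^{k/2}}\mathcal V(s)\prod_{j=1}^{k/2}\det(H+s_j)\,e^{-\tau s_j-s_j^2/2}\,ds.\tag{5}$$

*(b) As $k\to\infty$, the ordered eigenvalues of $H^{-1}/\operatorname{tr}H^{-1}$ converge in law to a random sequence $p_1\ge p_2\ge\dots>0$ with sum one. As $N\to\infty$, the width $\Delta$ converges in law to $\Delta_\tau=(\sum_\ell p_\ell^2)^{1/2}$, and the participation ratio $(\operatorname{tr}c)^2/\operatorname{tr}c^2$ to $\Delta_\tau^{-2}$. The empirical distribution of the $c_{ij}/\bar c$, $i\neq j$, converges in law to the random measure with characteristic function*

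$$\omega\mapsto\prod_\ell(1+p_\ell^2\omega^2)^{-1/2}.\tag{6}$$

*(c) Almost surely $0<\Delta_\tau<1$, and $\mathbb P(\Delta_\tau>1-\epsilon)>0$ for every $\epsilon>0$. In particular, $\Delta_\tau$ is not constant.*

*(d) The correlation coefficient $r=c_{12}/\sqrt{c_{11}c_{22}}$ satisfies $\mathbb E r^2\to f(\tau)$, with $f$ given by the single integral (S17). Moreover,*

$$f(0)=\frac{\sqrt2-1}2+\frac{\ln2}4\approx0.380,\qquad f(\tau)=\frac1{\tau^2}+\frac1{\tau^4}+O(\tau^{-6})\quad(\tau\to\infty).\tag{7}$$

Odd $k$ follow from (a) by taking a submatrix. In the window, a number of principal components that does not grow with $N$ carries most of the variance. Their shares $p_\ell$ differ between realizations, so no deterministic formula for $\Delta$ can hold there. The limiting histogram is never Gaussian, since its fourth cumulant is $6\sum p_\ell^4$.

Eq. (2) gives $\Delta_{\rm mf}^2\to\tau^{-2}$, the leading term of Eq. (7). The relative correction to the mean squared correlation is therefore of order $\tau^{-2}$ and does not vanish with $N$. At $\tau=6.7$ this first correction is about two percent.

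The density (5) comes from an exact solution of the Gaussian network.

**Theorem 3 (finite networks).** *Let the weights be Gaussian with $\mu=0$ and any $\lambda>0$. Let $k$ be even and $N\ge2k$. Then*

$$c_{[k]}\overset{d}{=}\big[(K^{1/2}+\sigma\Gamma)^{\mathsf T}(K^{1/2}+\sigma\Gamma)\big]^{-1}.$$

*Here $\Gamma$ is a $k\times k$ matrix of independent standard Gaussians. The symmetric matrix $K$ is independent of $\Gamma$ and has, on $0<K<1$, density proportional to*

$$\frac{\det(1-K)^{\frac{N-2k-1}2}\,e^{\operatorname{tr}K/2\sigma^2}}{\sqrt{\det K}}\int_{(0,\infty)^{k/2}}\mathcal V(s)\prod_{j=1}^{k/2}\det(K+s_j)(1+s_j)^{N-2k}e^{-s_j/\sigma^2}ds.\tag{8}$$

All three theorems concern the matrix (1) without conditioning on stability. This matrix is always the covariance of the fixed point under static white input. It describes stationary fluctuations only if all eigenvalues of $W$ have real part below one. The known position of the rightmost eigenvalue [13] relates this requirement to our threshold.

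**Corollary 4 (stable networks).** *Let the weights be Gaussian with $\mu=0$ and $\lambda\ge\lambda_0$, and let the probability of stability stay bounded away from zero. Then $\tau_N\ge(1-o(1))\sqrt{(\ln N)/2}$. Hence $\Delta/\Delta_{\rm mf}\to1$ in probability and $\Delta\le(1+o_P(1))\sqrt{2/\ln N}$, also conditionally on stability.*

For these networks the inference of [1] is thus consistent all the way to the loss of stability. The window of Theorem 2 lies asymptotically just beyond that point, and the factor $\sqrt{(\ln N)/2}$ between the two scales is below three for $N\le10^7$. Theorem 1 concerns cross-covariances, which are the ones that enter Eq. (3). We do not treat the dispersion of the variances in that regime, nor networks with several populations or spatial structure.

# Supplementary Materials

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The $\mathbf e_i$ are the coordinate vectors, and $\mathbf e=N^{-1/2}(1,\dots,1)^{\mathsf T}$ is the population mode. Constants $C$ do not depend on $N$, and $\Rightarrow$ denotes convergence in law.

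## I. Self-averaging up to the critical window

We prove that $\tau_N\to\infty$ is sufficient in Theorem 1. We iterate the cavity step of adding one neuron, and control the accumulated errors by martingale estimates. Until Section I.D we take $\mu=0$.

### A. Growing the network

For $0\le n\le N$ set

$$d_n=1-n\sigma^2,\qquad h_n=\frac1{Nd_n},\qquad\varepsilon_n=\frac1{\sqrt N d_n}.$$

Then $N^{-1/2}\le\varepsilon_n\le1/\tau_N$ and $1/N\le h_n\le\varepsilon_n^2$. Since $\lambda\ge\lambda_0$, comparison with integrals gives

$$\sum_{n<N}h_n\varepsilon_n^a\le C_a\tau_N^{-a}\quad(a>0),\qquad\frac1N\sum_{n<N}d_n^{-1/2}\le C.\tag{S1}$$

We define $N\times N$ matrices $R_n$, supported on the leading $n\times n$ block, starting from $R_0=0$. At step $n$ let $x_i=W_{i,n+1}$ and $y_i=W_{n+1,i}$ for $i\le n$, with all other components zero. Put

$$u=R_nx+\mathbf e_{n+1},\qquad v=R_n^{\mathsf T}y+\mathbf e_{n+1},\qquad\beta=W_{n+1,n+1}+y^{\mathsf T}R_nx,$$

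$$R_{n+1}=R_n+\kappa\,uv^{\mathsf T},\tag{S2}$$

where $\kappa=1/(1-\beta)$ if $|\beta|\le1/2$ and $\kappa=1$ otherwise. By block inversion, $R_n$ is the inverse of the leading block of $1-W$ as long as every $|\beta|$ so far is at most $1/2$.

We follow the quantities

$$\alpha_n=1+\sigma^2\operatorname{tr}R_nR_n^{\mathsf T},\qquad T_n=\operatorname{tr}(R_nR_n^{\mathsf T})^2,\qquad V_n=d_n^4T_n/N.$$

Let $\zeta$ be the first $n\le N$ with $|d_n\alpha_n-1|>\varepsilon_n^{1/2}$ or $V_n>2$, and $\zeta=\infty$ if there is none. All one-step estimates refer to $n<\zeta\wedge N$. In them we drop the index $n$, and expectations and $L^p$ norms are conditional on the leading $n\times n$ block of $W$. At such a step $\alpha\asymp1/d$, $T\le2Nd^{-4}$ and $\|R\|\le T^{1/4}$.

For a fixed vector $b$ and matrix $B$ on the first $n$ coordinates, the standard moment bounds [14] read

$$\|b\cdot x\|_p\le C_p\sigma|b|,\qquad\|y^{\mathsf T}Bx\|_p+\|x^{\mathsf T}Bx-\sigma^2\operatorname{tr}B\|_p\le C_p\sigma^2\|B\|_F.$$

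An alternating product of $j\ge2$ factors $R$ and $R^{\mathsf T}$ has Frobenius norm at most $T^{j/4}$. For each fixed $p$ we obtain

$$\begin{gathered}\|\beta\|_p\le Ch^{1/2},\qquad\mathbb E|u|^2=\alpha,\qquad\big\||u|^2-\alpha\big\|_p\le C\varepsilon/d,\\ \mathbb E|R^{\mathsf T}u|^2=\sigma^2T,\qquad\big\||R^{\mathsf T}u|^2\big\|_p\le Cd^{-4},\\ \|u^{\mathsf T}Rv\|_p\le CN^{-1/4}d^{-3},\qquad\|u^{\mathsf T}RR^{\mathsf T}Rv\|_p\le CN^{1/4}d^{-5}.\end{gathered}\tag{S3}$$

The statements about $u$ and $R^{\mathsf T}u$ also hold for $v$ and $Rv$. The vectors $u,v$ are conditionally independent, and the two bilinear forms in the last line have mean zero. Since $|\kappa|\le2$ and $|\kappa^j-1|\le C|\beta|$ for $j\le4$, every random variable $Y$ satisfies

$$\mathbb E\,\kappa^jY=\mathbb EY+O(h^{1/2}\|Y\|_2).\tag{S4}$$

To sum over steps we use the following consequence of Doob's inequality. Suppose the absolute conditional means of a sequence of increments have expected sum $O(A)$, and their conditional variances have expected sum $O(A^2)$. Then the largest absolute partial sum is $O_P(A)$.

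### B. Traces of the covariance matrix

The relative increment of $\alpha$ is

$$\rho=\frac{\alpha_{n+1}-\alpha}\alpha=\frac{\sigma^2}\alpha\big(2\kappa\,u^{\mathsf T}Rv+\kappa^2|u|^2|v|^2\big).$$

Its two terms have $L^2$ norms $O(h^{1/2}\varepsilon^{3/2})$ and $O(h)$. By (S4),

$$\mathbb E\rho=\sigma^2\alpha+O(h\varepsilon^{3/2}+h^{3/2}),\qquad\mathbb E\rho^2\le C(h\varepsilon^3+h^2).$$

By (S1) and Chebyshev's inequality, $|\rho|\le1/2$ at all steps before $\zeta\wedge N$ with probability tending to one. On this event,

$$\Big(\frac1{\alpha_{n+1}}-d_{n+1}\Big)-\Big(\frac1\alpha-d\Big)=\Big(\sigma^2-\frac\rho\alpha\Big)+O(d\rho^2).$$

The conditional means of $\sigma^2-\rho/\alpha$ and of $d\rho^2$ are bounded in absolute value by

$$CN^{-1}(\varepsilon^{3/2}+h^{1/2})=CN^{-1/2}\big(h\varepsilon^{1/2}+N^{-1}d^{-1/2}\big).$$

The conditional variance of $\rho/\alpha$ is at most $C(N^{-1}h\varepsilon+N^{-2})$. Summing with (S1) gives

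$$\max_{n\le\zeta\wedge N}|1/\alpha_n-d_n|=O_P(N^{-1/2}).\tag{S5}$$

Expanding (S2) in the second trace yields

$$\begin{aligned}T_{n+1}-T={}&4\kappa\,u^{\mathsf T}RR^{\mathsf T}Rv+2\kappa^2\big(|v|^2|R^{\mathsf T}u|^2+|u|^2|Rv|^2\big)\\&+2\kappa^2(u^{\mathsf T}Rv)^2+4\kappa^3|u|^2|v|^2\,u^{\mathsf T}Rv+\kappa^4|u|^4|v|^4.\end{aligned}$$

After multiplication by $d^4/N$, (S3) and (S4) give the following sizes for the five terms.

| Term | $L^2$ norm | Mean |
|---|---|---|
| 1 | $O(\sqrt{h\varepsilon})$ | $O(h\varepsilon^{1/2})$ |
| 2 | $O(h)$ | $4\sigma^2\alpha V+O(h^{3/2})$ |
| 3 | $O(h\varepsilon)$ | $O(h\varepsilon)$ |
| 4 | $O(hN^{-1/4})$ | $O(h\varepsilon^{1/2})$ |
| 5 | $O(1/N)$ | $N^{-1}(1+O(\varepsilon^{1/2}))$ |

We have $\sigma^2\alpha=\sigma^2/d+O(h\varepsilon^{1/2})$ and $d_{n+1}^4/d^4=1-4\sigma^2/d+O(h^2)$. The leading terms proportional to $V$ therefore cancel:

$$\mathbb E(V_{n+1}-V)=\frac1N+O(h\varepsilon^{1/2}),\qquad\operatorname{Var}V_{n+1}\le Ch\varepsilon.$$

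Hence

$$\max_{n\le\zeta\wedge N}|V_n-n/N|=O_P(\tau_N^{-1/2}).\tag{S6}$$

Both maxima include the index $\zeta$ if $\zeta\le N$. Eq. (S5) gives $|d_n\alpha_n-1|\le O_P(1)\,\varepsilon_n$ uniformly in $n$, and $\varepsilon_n\le\tau_N^{-1/2}\varepsilon_n^{1/2}$. With (S6), this shows that $\mathbb P(\zeta\le N)\to0$.

The probability that some $|\beta|$ exceeds $1/2$ before $\zeta\wedge N$ is at most $C\sum h_n^2\to0$, by (S3) with $p=4$. Thus $R_N=(1-W)^{-1}$ with probability tending to one, and

$$\operatorname{tr}c^2=Nd_N^{-4}(1+o_P(1)),\qquad d_N=1-\lambda^2.\tag{S7}$$

### C. Single neurons and the population mode

We treat two cases together:

- $b=\mathbf e_i$ and $q_n=|R_n^{\mathsf T}b|^2$, for $n\ge i$;
- $b=\mathbf e$ and $q_n=|R_n^{\mathsf T}b|^2+\lambda^{-2}$, for $n\ge0$.

In both, $\mathbb E(b\cdot u)^2=\sigma^2q$ and $\|b\cdot u\|_p\le C\sigma q^{1/2}$, and

$$q_{n+1}-q=2\kappa\,(b\cdot u)\,y^{\mathsf T}RR^{\mathsf T}b+\kappa^2(b\cdot u)^2|v|^2.$$

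Without the factors $\kappa$, the first term has mean zero and $L^2$ norm at most $C\sigma^2\|R\|q\le C\sqrt{h\varepsilon}\,q$. The second has mean $\sigma^2\alpha q$ and norm $O(hq)$. By (S4), the increment of $Z_n=d_nq_n$ has mean $O(h\varepsilon^{1/2}Z)$ and second moment $O(h\varepsilon Z^2)$. Therefore

$$\mathbb E\big[1+(Z_{n+1}-1)^2\big]\le(1+Ch\varepsilon^{1/2})\big[1+(Z-1)^2\big].\tag{S8}$$

By (S1), the product of these prefactors over all steps is $1+O(\tau_N^{-1/2})$.

For $b=\mathbf e_i$, the process starts on the event $\zeta\ge i$ from $Z_i=d_i\kappa^2|v|^2$, with $\kappa,v$ taken at step $i-1$. By (S3), $\mathbb E(Z_i-1)^2\le C/\tau_N$ there. Iterating (S8) for the stopped process gives $\mathbb E[(Z_N-1)^2;\zeta>N]\le C\tau_N^{-1/2}$, uniformly in $i$. Hence

$$\frac1N\sum_i(d_Nc_{ii}-1)^2=o_P(1).\tag{S9}$$

For $b=\mathbf e$ we have $Z_0=\lambda^{-2}$, so the second moment of $Z_{n\wedge\zeta}$ is bounded. The same holds for the process $\tilde Z$ defined from $W^{\mathsf T}$.

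The increment of $\mathbf e^{\mathsf T}R_n\mathbf e$ is $\kappa(\mathbf e\cdot u)(\mathbf e\cdot v)$. It has $L^2$ norm $O(h(Z+\tilde Z))$ and mean $1/N+O(h^{3/2}(Z+\tilde Z))$. Summing over steps, we conclude that

$$\mathbf e^{\mathsf T}R_N\mathbf e=1+o_P(1),\qquad|R_N\mathbf e|^2+|R_N^{\mathsf T}\mathbf e|^2=O_P(1/d_N).\tag{S10}$$

### D. Width of the distribution and mean connectivity

Write $R=R_N$ and $d=d_N\le1-\lambda_0^2$. Eq. (S9) gives $d\bar c\to1$. Together with (S7) it also gives

$$\sum_{i\ne j}c_{ij}^2=N(d^{-4}-d^{-2})(1+o_P(1)).$$

By (S10), the mean cross-covariance is

$$\frac{N|R^{\mathsf T}\mathbf e|^2-\operatorname{tr}c}{N(N-1)}=O_P\Big(\frac1{Nd}\Big),$$

which is negligible against $N^{-1/2}d^{-2}$. Thus $\Delta/\Delta_{\rm mf}\to1$ for $\mu=0$.

For general $\mu$, put $m=N\mu$, and let $R$ and $c^0=RR^{\mathsf T}$ refer to the centered network. The Sherman–Morrison formula gives

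$$(1-W)^{-1}=R+S,\qquad S=\frac m{1-m\,\mathbf e^{\mathsf T}R\mathbf e}\,R\mathbf e\,\mathbf e^{\mathsf T}R.$$

When $\mathbf e^{\mathsf T}R\mathbf e$ is close to one, the prefactor is bounded uniformly over $m\le m_0$. Since $S$ has rank at most one,

$$\|c-c^0\|_*\le2\|R\|\|S\|+\|S\|^2,\qquad\|S\|\le C|R\mathbf e||R^{\mathsf T}\mathbf e|.\tag{S11}$$

Here $\|S\|=O_P(1/d)$ and $\|R\|=O_P(N^{1/4}/d)$, so $\|c-c^0\|_F=O_P(N^{1/4}d^{-2})$. The map $c\mapsto\delta c$ is a seminorm bounded by $\|c\|_F/\sqrt{N(N-1)}$. It therefore changes by $o_P(N^{-1/2}d^{-2})$.

Likewise $(\operatorname{tr}c)^{1/2}=\|R+S\|_F$ changes by $O_P(1/d)=o_P(\sqrt{N/d})$. The limits of $d\bar c$ and $\Delta/\Delta_{\rm mf}$ are thus unaffected. Finally, $1+N\Delta^2=d^{-2}(1+o_P(1))$ gives the claim about $\hat\lambda$. ∎

## II. Covariances of Gaussian networks

In this section $W=\sigma G$, where $G$ has independent standard Gaussian entries.

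### A. Reduction to a random subspace

The projection argument that follows is classical for Wishart matrices; see [15] for a scalar noncentral version. Split the identity as $(E,F)$ and $1-W$ as $(A_1,A_2)$, with $k$ and $n=N-k$ columns respectively. Let $P$ be the orthogonal projection onto the $k$-dimensional complement of the range of $A_2$. Since $c^{-1}=(1-W)^{\mathsf T}(1-W)$, the Schur complement formula gives

$$c_{[k]}=(A_1^{\mathsf T}PA_1)^{-1}.$$

Set $K=E^{\mathsf T}PE$. By polar decomposition there is an orthonormal frame $U$, depending only on $A_2$, with $P=UU^{\mathsf T}$ and $U^{\mathsf T}E=K^{1/2}$. As $A_1$ is independent of $A_2$, we have $U^{\mathsf T}A_1=K^{1/2}+\sigma\Gamma$ with $\Gamma$ standard Gaussian and independent of $K$. It remains to find the law of $K$.

Write $A_2=U_\perp M$, where $U_\perp$ is an orthonormal frame of the range of $1-P$ and $M$ is $n\times n$. The linear Blaschke–Petkantschin formula [16, Theorem 7.2.1] states that Lebesgue measure decomposes as

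$$dA_2\propto|\det M|^k\,dM\,dP,$$

with $dP$ the uniform measure on rank-$k$ projections. The Gaussian density of $A_2$ is proportional to $\exp(-\|A_2-F\|_F^2/2\sigma^2)$, and

$$\|A_2-F\|_F^2=\|M-B\|_F^2+k-\operatorname{tr}K,\qquad B=U_\perp^{\mathsf T}F.$$

Integrating over $M$, the density of $P$ relative to $dP$ is proportional to

$$e^{\operatorname{tr}K/2\sigma^2}\,\mathbb E\det(B-\sigma G_n)^k,$$

where $G_n$ is a standard Gaussian $n\times n$ matrix.

We have $B^{\mathsf T}B=1-F^{\mathsf T}UU^{\mathsf T}F$ and $U^{\mathsf T}FF^{\mathsf T}U=1-K$. So the eigenvalues of $B^{\mathsf T}B$ are those of $K$ together with $N-2k$ ones. Under $dP$, the matrix $K$ has the matrix beta density proportional to $\det K^{-1/2}\det(1-K)^{(N-2k-1)/2}$ [17, Section 3.3].

### B. Disorder average of the determinant

For even $k$, with a constant independent of $B$,

$$\mathbb E\det(B-\sigma G_n)^k\propto\int_{(0,\infty)^{k/2}}\mathcal V(s)\prod_{j=1}^{k/2}\det(B^{\mathsf T}B+s_j)\,e^{-s_j/\sigma^2}\,ds.\tag{S12}$$

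This is the known duality between real Gaussian and complex antisymmetric matrices [18]. We recall its derivation.

By scaling and orthogonal invariance, take $\sigma=1$ and $B=\operatorname{diag}(b_i)$. The $k$-th power of the determinant is the Grassmann integral of $\exp\sum_{a\le k}\bar\psi_a^{\mathsf T}(B-G_n)\psi_a$. Averaging over $G_n$ produces the factor

$$\exp\Big(-\sum_{a<b}(\bar\psi_a\cdot\bar\psi_b)(\psi_a\cdot\psi_b)\Big)=\mathbb E\exp\sum_{a<b}\big(Y_{ab}\,\bar\psi_a\cdot\bar\psi_b-\overline{Y_{ab}}\,\psi_a\cdot\psi_b\big).$$

Here $Y$ is antisymmetric, with independent standard complex Gaussian entries above the diagonal. A unitary change of the index $a$ brings $Y$ to $2\times2$ blocks with off-diagonal entries $\pm\sqrt{s_j}$. The $s_j$ have density proportional to $\mathcal V(s)\prod e^{-s_j}$ [18]. The Grassmann integral then factorizes, and site $i$ in block $j$ contributes $b_i^2+s_j$.

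This gives (S12). Inserting it in Section II.A proves Theorem 3. ∎

### C. Scaling limit

Let $\tau_N\to\tau$, so that $\sigma^{-2}=N+(\tau+o(1))\sqrt N$. In Eq. (8) substitute $K=H/\sqrt N$ and replace $s$ by $s/\sqrt N$. The algebraic factors only change by a constant.

Each eigenvalue $x<\sqrt N$ of $H$ contributes the exponent

$$\frac{N-2k-1}2\ln\Big(1-\frac x{\sqrt N}\Big)+\frac x{2\sigma^2\sqrt N}\longrightarrow\frac{\tau x}2-\frac{x^2}4,$$

which for large $N$ is at most $Cx-x^2/8$. Each $s_j$ contributes

$$(N-2k)\ln\Big(1+\frac s{\sqrt N}\Big)-\frac s{\sigma^2\sqrt N}\longrightarrow-\tau s-\frac{s^2}2.$$

Since $\ln(1+t)\le t-t^2/(2+2t)$, this is at most $Cs-\frac14\min(s^2,\sqrt Ns)\le C'-s$ for large $N$.

Dominated convergence shows that $\sqrt NK$ converges in law to the density (5). As $N^{1/4}\sigma\Gamma\to0$, Theorem 2(a) follows for centered Gaussian weights.

### D. From a few neurons to the whole network

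Put $\hat c=c/\sqrt N$, $t_1=N^{-1}\operatorname{tr}\hat c$ and $t_2=N^{-2}\operatorname{tr}\hat c^2$. We show that there is a summable random sequence $\theta_1\ge\theta_2\ge\dots>0$ such that, for every $k$,

$$(\hat c_{[k]},t_1,t_2)\Rightarrow\Big(\sum_\ell\theta_\ell\,g_\ell g_\ell^{\mathsf T},\ \sum_\ell\theta_\ell,\ \sum_\ell\theta_\ell^2\Big).\tag{S13}$$

The $g_\ell$ are independent standard Gaussian vectors in $\mathbb R^k$, independent of $\theta$. Limits of this form are familiar from the theory of invariant infinite matrices [19]; we argue directly.

*Tightness.* Let $\theta^N_1\ge\theta^N_2\ge\dots$ be the eigenvalues of $\hat c/N$. The law of $\hat c$ is invariant under orthogonal conjugation. The first $k$ rows of a Haar matrix have the law of $(gg^{\mathsf T})^{-1/2}g$, where $g=(g_1,\dots,g_N)$. So, jointly with $\theta^N$,

$$\hat c_{[k]}\overset d=L\Big(\sum_\ell\theta_\ell^Ng_\ell g_\ell^{\mathsf T}\Big)L,\qquad L=(gg^{\mathsf T}/N)^{-1/2}\to1.$$

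The sum is therefore tight by Section II.C. Given $\theta^N$, its first entry is at least $t_1/2$ with probability at least $1/12$, by the Paley–Zygmund inequality. Hence $t_1$ is tight.

*Subsequential limits.* Pass to a subsequence on which $(t_1,\theta_1^N,\theta_2^N,\dots)\Rightarrow(t,\theta_1,\theta_2,\dots)$. We have $\sum_{\ell>m}(\theta_\ell^N)^2\le t_1^2/m$. This controls the tail of $t_2$, and also the conditional variance of $\sum_{\ell>m}\theta_\ell^N(g_\ell g_\ell^{\mathsf T}-1)$. Letting $N$ and then $m$ tend to infinity, the left side of (S13) converges to

$$\Big(\gamma+\sum\theta_\ell g_\ell g_\ell^{\mathsf T},\ t,\ \sum\theta_\ell^2\Big),\qquad\gamma=t-\sum\theta_\ell\ge0.$$

For even $k$ the first component has the law of $H^{-1}$.

*Vanishing of $\gamma$.* For any $a>0$, we have $\mathbb P(\gamma\ge1/a)\le\mathbb P(H\le a)$ for all even $k$. Let $\pi$ be the normalized density (5). Since $\det(2H+s)\ge\det(H+s)$, it satisfies $\pi(2H)\ge2^{-k/2}e^{-C_ak}\pi(H)$ on $\{H\le a\}$, with $C_a$ independent of $k$. The map $H\mapsto2H$ has Jacobian $2^{k(k+1)/2}$, so

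$$1\ge2^{k^2/2}e^{-C_ak}\,\mathbb P(H\le a).$$

Letting $k\to\infty$ gives $\gamma=0$ almost surely. All $\theta_\ell$ are then positive, because $H^{-1}$ has rank $k$ for every even $k$.

*Uniqueness.* The nonzero eigenvalues of $k^{-1}\sum\theta_\ell g_\ell g_\ell^{\mathsf T}$ are those of the matrix $(\sqrt{\theta_\ell\theta_m}\,g_\ell\cdot g_m/k)_{\ell,m}$. Its conditional mean squared Frobenius distance from $\operatorname{diag}(\theta)$ is at most $2t^2/k$, and its trace tends to $t$. So $(t,\theta)$ is the limit in law of the trace and the eigenvalues of $(kH)^{-1}$.

The limit thus does not depend on the subsequence, which proves (S13). It also proves the first claim of Theorem 2(b), with $p_\ell=\theta_\ell/t$.

## III. Universality in the critical window

We now extend (S13) to all networks (4) with $\tau_N\to\tau$. Comparing resolvents slightly below the scale $N^{-3/4}$ is the strategy of [12]. We apply it to individual covariances, using the interpolation by mixtures of [20].

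### A. Regularized covariances

First let $\mu=0$. Set $X=(\chi_{ij})/\sqrt N$, $z=1/\lambda$ and

$$\mathcal H=\begin{pmatrix}0&X-z\\(X-z)^{\mathsf T}&0\end{pmatrix},\qquad\mathcal G=(\mathcal H-\mathrm i\eta)^{-1},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

We use the following result [12, Proposition 1 and Eqs. (9)–(11)], which builds on [7]. By Remark 1 of [12], the entries need not have a density.

**Local law.** *Let $|z-1|\le CN^{-1/2}$ and $N^{-1}\le\eta\le1$. Let $w>0$ solve $1/w=\eta+w+z^2/(\eta+w)$, and put $\mathcal M=\mathrm iw-\frac{zw}{\eta+w}J$. Then $w\le C(N^{-1/4}+\eta^{1/3})$. For all $\xi,A>0$, deterministic unit vectors $x,y$ and large $N$,*

$$|x^{\mathsf T}(\mathcal G-\mathcal M)y|\le N^\xi\Big(\frac1{N^{1/2}\eta^{1/3}}+\frac1{N\eta}\Big)$$

*with probability at least $1-N^{-A}$. The constants depend on the entry law only through its moment bounds.*

Fix $\epsilon=1/200$, $\eta=N^{-3/4-\epsilon}$ and $\psi=N^{-1/4+2\epsilon}$. The equation for $w$ gives $z^2w/(\eta+w)=1-w(\eta+w)$, so $\|\mathcal M+J\|=O(N^{-1/4})$. With probability at least $1-N^{-A}$, therefore,

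$$|x^{\mathsf T}(\mathcal G+J)y|\le\psi.\tag{S14}$$

Define the regularized covariances

$$c^\eta=N^{-1/2}\big[(X-z)^{\mathsf T}(X-z)+\eta^2\big]^{-1},\qquad c^\eta_{ij}=-\mathrm iN^{1/4+\epsilon}\mathcal G_{N+i,N+j}.$$

Let $t_1^\eta,t_2^\eta$ be formed from $c^\eta$ as $t_1,t_2$ are from $\hat c$.

### B. Exchange of the weight distribution

Let $\Psi=\Phi(c^\eta_{[k]},t_1^\eta,t_2^\eta)$, where $\Phi$ and its first three derivatives are bounded. We claim that $\mathbb E\Psi$ differs from its Gaussian value by $o(1)$.

Let each entry independently be Gaussian with probability $\vartheta$ and have the original law otherwise. These matrices have i.i.d. entries with uniform moment bounds, so (S14) holds uniformly in $\vartheta\in[0,1]$. The derivative $\partial_\vartheta\mathbb E\Psi$ is a sum over positions $(a,b)$. Each term is the change in $\mathbb E\Psi$ when the law of $X_{ab}$ alone is switched from the original to the Gaussian one.

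Expand each term in $X_{ab}$ around zero. The orders zero, one and two cancel, because the first two moments agree. It remains to bound $\partial^3\Psi$, where $\partial=\partial/\partial X_{ab}$.

By (S14), all entries of $\mathcal G$ are $O(\psi)$, except those with index pair $\{l,N+l\}$, which are $O(1)$. By the resolvent identity, these bounds persist when $X_{ab}$ varies over $|X_{ab}|\le N^{-1/2+\epsilon}$. The bounds fail, or an entry leaves this range, with probability smaller than any power of $N$. Since $\|\mathcal G\|\le1/\eta$, these events contribute negligibly.

The derivative $\partial^p\mathcal G_{N+i,N+j}$ is a sum of products of $p+1$ entries of $\mathcal G$, with indices among $N+i$, $N+j$, $N+b$ and $a$. If $a\notin\{b,i,j\}$, every factor is $O(\psi)$. In all cases the index $a$ occupies only $p$ slots, so at least one factor has both indices above $N$ and is $O(\psi)$. For $0\le p\le3$ this gives

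$$|\partial^pc_{ij}^\eta|\le CN^{3\epsilon}\psi^p\quad\text{if }a\notin\{b,i,j\},\qquad|\partial^pc^\eta_{ij}|\le CN^{3\epsilon}\quad\text{always}.$$

In the averages $t_1^\eta$ and $t_2^\eta$, the terms with $a\in\{i,j\}$ have total weight $O(1/N)=O(\psi^3)$. So for $a\ne b$ and $a>k$, the $p$-th derivative of every argument of $\Phi$ is $O(N^{6\epsilon}\psi^p)$. The chain rule then gives $\partial^3\Psi=O(N^{18\epsilon}\psi^3)$. For the remaining $O(N)$ positions, $\partial^3\Psi=O(N^{18\epsilon})$.

The third absolute moment of $X_{ab}$ is $O(N^{-3/2})$. Hence

$$|\partial_\vartheta\mathbb E\Psi|\le CN^{-3/2+18\epsilon}(N^2\psi^3+N)\le CN^{-1/4+24\epsilon}\to0,$$

which proves the claim.

### C. Removing the regularization

Let $s_{\min}$ be the smallest singular value of $X-z$. We have

$$t_1^\eta\ge\frac{N^{-3/2}}{s_{\min}^2+\eta^2},\qquad c^\eta\le\lambda^2\hat c\le\Big(1+\frac{\eta^2}{s_{\min}^2}\Big)c^\eta,$$

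where the second relation holds for $s_{\min}>0$ and its matrices commute. If $t_1^\eta$ is tight, the first relation gives $1/s_{\min}=O_P(N^{3/4})$, and so $\eta/s_{\min}\to0$. Consequently, if either of the triples $(\hat c_{[k]},t_1,t_2)$ and $(c^\eta_{[k]},t_1^\eta,t_2^\eta)$ then converges in law, both have the same limit.

For Gaussian weights $t_1^\eta\le\lambda^2t_1$ is tight, so the regularized triple has the limit (S13). By Section III.B it has this limit for general weights. In particular $t_1^\eta$ is tight again, and (S13) follows for all networks with $\mu=0$.

### D. Mean connectivity

With probability tending to one, $s_{\min}\ge\eta$. Every eigenvalue $x$ of $\mathcal H$ then satisfies

$$\Big|\frac1x-\frac1{x-\mathrm i\eta}\Big|\le\frac{2\eta}{x^2+\eta^2},\qquad\frac1{x^2}\le\frac2{x^2+\eta^2}.$$

The off-diagonal blocks of $\mathcal H^{-1}$ are $-\lambda R$ and its transpose, where $R=(1-\lambda X)^{-1}$. The spectral theorem, the Cauchy–Schwarz inequality and (S14) now give

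$$\mathbf e^{\mathsf T}R\mathbf e=1+O(\psi),\qquad|R\mathbf e|^2+|R^{\mathsf T}\mathbf e|^2+\max_ic_{ii}^0\le C\psi/\eta=CN^{1/2+3\epsilon}.\tag{S15}$$

Since $\|R\|=O_P(N^{3/4})$, Eq. (S11) yields

$$\|c-c^0\|_*=O_P(N^{5/4+3\epsilon})=o_P(N^{3/2}).$$

So $t_1$ and $t_2$ change by $o_P(1)$ when the mean is added. The average absolute change of the diagonal entries of $\hat c$ and the mean squared change of all its entries also tend to zero in probability. The pair $(c,c^0)$ is invariant in law under permutations of the neurons, so each fixed entry of $\hat c$ changes by $o_P(1)$. Thus (S13) holds for all networks (4), which proves Theorem 2(a). ∎

## IV. Meta-statistics in the critical window

### A. Width and histogram

By (S15), the diagonal of $c^0$ contributes $o_P(1)$ to $t_2$, and the mean off-diagonal entry of $c^0/\sqrt N$ is $o_P(1)$. Hence $(\delta c)^2/N=t_2+o_P(1)$ for $\mu=0$. The seminorm bound of Section I.D extends this to all $\mu$. As $\bar c=\sqrt N\,t_1$, Eq. (S13) gives

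$$\Delta^2=t_2/t_1^2+o_P(1)\Rightarrow\sum p_\ell^2.$$

The participation ratio equals $t_1^2/t_2$.

Let $\nu_N$ be the empirical distribution of the $c_{ij}/\bar c$, $i\ne j$. Let $\nu$ be the conditional law, given $p$, of $\sum p_\ell g_{\ell,1}g_{\ell,2}$. Its characteristic function is (6). For bounded continuous $\phi$ and every integer $m\geq1$, permutation invariance and (S13) give

$$\mathbb E\,\nu_N(\phi)^m=\mathbb E\prod_{j=1}^m\phi(\hat c_{2j-1,2j}/t_1)+O(1/N)\longrightarrow\mathbb E\,\nu(\phi)^m.$$

The last step uses that disjoint pairs are conditionally independent in the limit. So $\nu_N(\phi)\Rightarrow\nu(\phi)$ for all such $\phi$, which is equivalent to $\nu_N\Rightarrow\nu$. This completes Theorem 2(b). ∎

### B. Pairs of neurons

Take $k=2$ and set $x=\operatorname{tr}H/2$ and $y=\sqrt{\det H}$. The measure $dH/\sqrt{\det H}$ is proportional to $dx\,dy\,d\phi$ on $0<y<x$, where $\phi$ is a uniform angle and

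$$H_{11},\,H_{22}=x\pm\sqrt{x^2-y^2}\cos\phi.$$

Let $\varphi$ be the standard normal density and $Q_j=\int_0^\infty s^j\varphi(s+\tau)\,ds$. Integration by parts gives $Q_1=\varphi(\tau)-\tau Q_0$ and $Q_2=Q_0-\tau Q_1$. Since $\det(H+s)=y^2+2xs+s^2$, Eq. (5) shows that $(x,y)$ has density

$$e^{\tau x-x^2+y^2/2}\big[Q_0(1+y^2)+Q_1(2x-\tau)\big],\qquad0<y<x.\tag{S16}$$

To check the normalization, integrate the first term over $y$ and the second over $x$. With $I=\int_0^\infty e^{\tau x-x^2/2}dx$, the total mass is

$$Q_0(1+\tau I)+Q_1I=Q_0+\varphi(\tau)I=1.$$

The correlation coefficient of $H^{-1}$ satisfies $1-r^2=y^2/(H_{11}H_{22})$, whose average over $\phi$ is $y/x$. Because $r$ is bounded, $\mathbb Er^2\to f(\tau)=1-\mathbb E(y/x)$. Integrating over $y$ gives

$$f(\tau)=1-\int_0^\infty\frac{e^{\tau x-x^2}}x\Big\{Q_0\big[(x^2-1)e^{x^2/2}+1\big]+Q_1(2x-\tau)\big(e^{x^2/2}-1\big)\Big\}\,dx.\tag{S17}$$

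At $\tau=0$ we have $Q_0=1/2$ and $Q_1=1/\sqrt{2\pi}$. By Frullani's integral, the first term contributes $\frac12(1-\frac12\ln2)$. The second contributes $1-1/\sqrt2$. This gives the value of $f(0)$ in Eq. (7).

For $\tau\to\infty$, write $Q_0=q\varphi(\tau)$, so that $Q_1=(1-\tau q)\varphi(\tau)$. The integrand is bounded by a polynomial in $x$ and $\tau$ times $\varphi(x-\tau)$. Up to errors smaller than any power of $1/\tau$, we may therefore restrict to $|x-\tau|\le\tau/2$ and keep only the terms containing $e^{x^2/2}$. To this accuracy,

$$1-f(\tau)=q(\tau-b)+(1-\tau q)(2-\tau b),\qquad b=\int_{\tau/2}^{3\tau/2}\frac{\varphi(x-\tau)}x\,dx.$$

Inserting the expansions

$$q=\tau^{-1}-\tau^{-3}+3\tau^{-5}+O(\tau^{-7}),\qquad b=\tau^{-1}+\tau^{-3}+3\tau^{-5}+O(\tau^{-7})$$

proves Theorem 2(d). ∎

### C. Absence of self-averaging

All $p_\ell$ are positive and sum to one, so $0<\Delta_\tau<1$. The density (S16) extends continuously and positively to $y=0$, where its bracket equals $Q_2+2xQ_1$. It decays like a Gaussian in $x$. For $k=2$ it follows that

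$$\mathbb E(\det H^{-1})^{1/4}=\mathbb E\,y^{-1/2}<\infty,\qquad\mathbb E(\operatorname{tr}H^{-1})^{1/2}=\mathbb E\big(\sqrt{2x}/y\big)=\infty.$$

Represent $H^{-1}$ as $\sum\theta_\ell g_\ell g_\ell^{\mathsf T}$. Its trace has conditional mean $2t$, so Jensen's inequality gives $\mathbb Et^{1/2}=\infty$.

By the Cauchy–Binet formula,

$$\det H^{-1}=\sum_{\ell<m}\theta_\ell\theta_m\det(g_\ell,g_m)^2,\qquad\sum_{\ell<m}\theta_\ell\theta_m=\tfrac12t^2(1-\Delta_\tau^2).$$

Concavity of the fourth root then gives

$$\mathbb E\big[(\det H^{-1})^{1/4}\,\big|\,\theta\big]\ge\big(\tfrac12t^2(1-\Delta_\tau^2)\big)^{1/4}\;\mathbb E|\det(g_1,g_2)|^{1/2}.$$

Hence $\mathbb E[t^{1/2}(1-\Delta_\tau^2)^{1/4}]<\infty$. If $\Delta_\tau\le1-\epsilon$ held almost surely, this would contradict $\mathbb Et^{1/2}=\infty$. This proves Theorem 2(c).

We can now prove necessity in Theorem 1. If $\lambda<1$ and $\tau_N\not\to\infty$, then $\tau_N\to\tau\in[0,\infty)$ along a subsequence. On it, $1/\Delta_{\rm mf}\to\tau$ and $\Delta/\Delta_{\rm mf}\Rightarrow\tau\Delta_\tau$. This limit is either zero or not constant, so the ratio does not tend to one. ∎

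### D. Stable networks

The Gumbel law of [13, Theorem 1] implies that the largest real part of an eigenvalue of $G/\sqrt N$ is

$$1+(1+o_P(1))\sqrt{\frac{\ln N}{8N}}.$$

If $W=\sigma G$ is stable with probability bounded away from zero, then $1-\lambda\ge(1-o(1))\sqrt{\ln N/(8N)}$. This gives the stated bound on $\tau_N$. Theorem 1 applies, and $\Delta_{\rm mf}\le1/\tau_N$. Conditioning on events of probability bounded away from zero preserves convergence in probability, which proves Corollary 4. ∎
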